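\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\begin{document}

\title{A short stability proof for backstepping control of open channel flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We give a short proof that the backstepping controller of Huo and Malek, with one necessary correction to a coefficient, exponentially stabilizes the linear Hayami model of an open channel. The estimate is in the $H^1$ norm. It holds for all positive parameters and gains, and for all $H^1$ initial states that satisfy the boundary conditions. One substitution turns the closed loop into a heat equation with decaying boundary data, so no inverse kernel or Lyapunov function is needed. The same substitution gives existence, uniqueness, and the exact range of decay rates.

\section{Introduction}

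An irrigation channel is operated from an upstream gate, but its water is needed downstream. Feedback at the gate should return the flow to its nominal value after a disturbance. This note concerns the stability proof for one such feedback.

Rabbani et al.\ give a feedforward control for the Hayami model \cite{Rabbani}. Huo and Malek add a backstepping feedback, and their main result is exponential stability of the closed loop in $H^1$ \cite{HM}. Theirs is the only proof of this result that we know. It follows the usual route for PDE-ODE systems \cite{SK,TX}: derive the kernels of a Volterra transformation by integration by parts, derive the kernels of its inverse, absorb a boundary flux into a weighted Lyapunov function, and carry the estimate back. Feng, Wu and Guo \cite{FWG} and Natarajan \cite{Nat} avoid Lyapunov functions by using Sylvester equations and the theory of regular linear systems. They treat cascades, whereas here the PDE and the ODE act on each other.

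Our observation is that the backstepping transformation of \cite{HM} is a quotient of two differential operators with constant coefficients. Both the plant state and the backstepping variable are obtained by differentiating a single function $\phi$, which solves a heat equation. The proof then needs only a second-order linear ODE and sine series. Two older ideas lie behind the substitution. Darboux transformations use differential operators to remove an eigenvalue parameter from a boundary condition \cite{BBW,Gul}. Flatness-based control expresses a whole state through derivatives of one quantity \cite{Rabbani}, and is known to be related to backstepping \cite{Gehring}. We use no theorem from any of these papers.

Section 3 sets up the plant. Section 4 states the controller, explains the corrected coefficient, and makes the substitution. Section 5 proves the theorem, and Section 6 shows that its decay rates cannot be improved. The Appendix shows that stability can fail without the correction.

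\section{Problem formulation}

We recall the model and put it in the form studied in \cite{HM}.

\subsection{The physical model}

Let $q$ and $z$ be the deviations of the discharge and the water level from their nominal values. Scale the channel to $[0,1]$, with the weir at $x=0$ and the gate at $x=1$, and absorb its length into the constants. The Hayami model reads
\[
q_t=D_0q_{xx}+C_0q_x,\qquad B_0z_t=q_x,\qquad q(0,t)=bz(0,t).
\]
The diffusivity $D_0$, celerity $C_0$, width $B_0$ and weir constant $b$ are positive. The input is $q(1,t)$.

\subsection{The PDE-ODE interconnection}

Introduce the constants and the commuting differential operators
\[
\beta=\frac{b}{B_0},\qquad a=\frac{\beta C_0}{2D_0},\qquad c=\frac{C_0^2}{4D_0},\qquad
A=D_0\partial_x^2-c,\qquad P=A+\beta\partial_x+a.
\]
With $u=e^{C_0x/(2D_0)}q$ and $X=B_0z(0,t)$ we obtain the plant of \cite[(18)--(21)]{HM},
\begin{equation}\label{plant}
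u_t=Au,\qquad u(0,t)=\beta X,\qquad \dot X=-aX+u_x(0,t),
\end{equation}
with input
\begin{equation}\label{input}
u(1,t)=U(t).
\end{equation}

Write $H^j=H^j(0,1)$, with norm $\|f\|_j^2=\sum_{i\le j}\int_0^1|f^{(i)}|^2dx$. As in \cite{HM}, the size of the state is measured by
\[
\Gamma(t)=\|u(\cdot,t)\|_1^2+X(t)^2.
\]
Put
\[
\mathcal S_j=C([0,\infty);H^j)\cap C^1((0,\infty);H^j)\cap C((0,\infty);H^{j+2}).
\]
A \emph{solution} is a pair $X\in C[0,\infty)\cap C^1(0,\infty)$, $u\in\mathcal S_0$ that satisfies the equations for $t>0$. A subscript $0$ on a state variable denotes its value at $t=0$.

\section{Controller design}

Fix a gain $\lambda>0$. The backstepping control law is
\begin{equation}\label{control}
U(t)=\gamma(1)X(t)+\frac1{D_0}\int_0^1\gamma(1-y)u(y,t)\,dy,
\end{equation}
where
\begin{equation}\label{gamma}
P\gamma=0,\qquad \gamma(0)=\beta,\qquad \gamma'(0)=a-\lambda-\frac{\beta^2}{D_0}.
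\end{equation}
This is \cite[(35), (39)--(42)]{HM} with one slip corrected. The equation $P\gamma=0$ reads
\[
\gamma''+\frac{\beta}{D_0}\gamma'+\frac{a-c}{D_0}\gamma=0,
\]
and it is what results from collecting the coefficients of $X$ in \cite[(22), (29), (31)]{HM}. The printed equation (39) has $\beta$ in place of $\beta/D_0$. The two agree when $D_0=1$. The Appendix shows that the printed one does not always stabilize.

We call an initial state \emph{compatible} if $u_0\in H^1$, $u_0(0)=\beta X_0$ and $u_0(1)=U(0)$. This is necessary for $\Gamma$ to stay bounded as $t\downarrow0$. Indeed, boundedness forces $u(\cdot,t)\to u_0$ weakly in $H^1$, so the boundary conditions pass to the limit.

\subsection{Coordinate transformation}

At each time, define $\phi$ by the initial value problem in $x$
\begin{equation}\label{phi}
P\phi=u,\qquad \phi(0,t)=0,\qquad \phi_x(0,t)=X(t).
\end{equation}
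Let $g$ solve $Pg=0$, $g(0)=0$, $g'(0)=1$. Variation of constants gives
\begin{equation}\label{voc}
\phi(x,t)=g(x)X(t)+\frac1{D_0}\int_0^x g(x-y)u(y,t)\,dy.
\end{equation}
The map $(X,u)\mapsto\phi$ is bounded from $\mathbb R\times H^j$ to $H^{j+2}$ for each integer $j\ge0$: formula \eqref{voc} bounds $\phi$ and $\phi_x$, and the equation $P\phi=u$ bounds the higher derivatives in turn. In particular $\phi\in\mathcal S_2$ whenever $(X,u)$ has the regularity of a solution. This justifies the differentiations below.

We first rewrite the plant. Set
\[
\psi=\phi_t-A\phi=\phi_t+\beta\phi_x+a\phi-u.
\]
The first expression gives $P\psi=u_t-Au$ and $\psi(0,t)=-D_0\phi_{xx}(0,t)$. Evaluating the second expression and its $x$-derivative at $x=0$, we therefore have
\begin{align*}
P\psi&=u_t-Au,\\
\psi(0,t)&=\beta X-u(0,t),\\
\psi_x(0,t)+\frac{\beta}{D_0}\psi(0,t)&=\dot X+aX-u_x(0,t).
\end{align*}
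The plant equations \eqref{plant} say exactly that the three right-hand sides vanish. By uniqueness for a second-order ODE, they are equivalent to $\psi=0$.

Next we rewrite the control law. We have $\gamma=\beta g'+(a-\lambda)g$, because $g''(0)=-\beta/D_0$ and so this function satisfies \eqref{gamma}. Hence \eqref{phi} and \eqref{voc} give
\begin{equation}\label{w}
w:=(A+\lambda)\phi=u-\beta\phi_x-(a-\lambda)\phi
=u-\gamma X-\frac1{D_0}\int_0^x\gamma(x-y)u(y,t)\,dy.
\end{equation}
Thus $w$ is the backstepping variable of \cite{HM}, and \eqref{input}--\eqref{control} say that $w(1,t)=0$. When $\psi=0$ we also have $w=\phi_t+\lambda\phi$. The whole closed loop therefore becomes
\begin{equation}\label{heat}
\phi_t=A\phi,\qquad \phi(0,t)=0,\qquad \phi_t(1,t)=-\lambda\phi(1,t).
\end{equation}
This is a damped heat equation whose boundary value at $x=1$ is a multiple of $e^{-\lambda t}$.

\subsection{Inverse transformation}

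The inverse can be read off from \eqref{phi}:
\begin{equation}\label{inverse}
X=\phi_x(0,t),\qquad u=P\phi.
\end{equation}
It is bounded from $H^{j+2}$ to $\mathbb R\times H^j$. So closed-loop solutions correspond one-to-one to solutions $\phi\in\mathcal S_2$ of \eqref{heat}, and
\begin{equation}\label{norms}
\Gamma^{1/2}\ \asymp\ \|\phi\|_3\ \asymp\ N:=\|\phi\|_1+\|w\|_1.
\end{equation}
Here $\asymp$ means equivalence up to positive constants that depend only on the channel parameters and $\lambda$. The second equivalence holds because $\|\phi\|_3^2=\|\phi\|_1^2+\|\phi_{xx}\|_1^2$ and $D_0\phi_{xx}=w+(c-\lambda)\phi$.

\section{Stability analysis}

The estimate below is the main result of \cite{HM}, where it appears as (88).

\begin{theorem}
Let $b,B_0,C_0,D_0,\lambda>0$ and put $\nu=c+\pi^2D_0$. The closed loop \eqref{plant}--\eqref{gamma} has exactly one solution for each $(X_0,u_0)\in\mathbb R\times L^2$. Let
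\[
0<\mu\le 2\min\{\lambda,\nu\},\qquad\text{with }\mu<2\nu\text{ if }\lambda=\nu.
\]
Then there is a constant $R$, independent of the initial state, such that every solution with a compatible initial state satisfies
\begin{equation}\label{main}
\Gamma(t)\le R\,\Gamma(0)e^{-\mu t},\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Uniqueness and decay.} Take any solution. By \eqref{heat}, the function $w=(A+\lambda)\phi=\phi_t+\lambda\phi$, which lies in $\mathcal S_0$, solves $w_t=Aw$ and vanishes at both ends for $t>0$. If $w_0=\sum_{n\ge1}\alpha_n\sin n\pi x$, it follows that
\begin{align}
w(x,t)&=\sum_{n\ge1}\alpha_ne^{-(c+n^2\pi^2D_0)t}\sin n\pi x,\label{series}\\
\phi(\cdot,t)&=e^{-\lambda t}\phi_0+\int_0^te^{-\lambda(t-s)}w(\cdot,s)\,ds.\label{duhamel}
\end{align}
These formulas prove uniqueness.

For a compatible initial state, \eqref{w} shows that $w_0$ lies in $H^1$ and vanishes at both ends. Parseval's identity for $w$ and $w_x$ then gives $\|w(\cdot,t)\|_1\le e^{-\nu t}\|w_0\|_1$. Taking $H^1$ norms in \eqref{duhamel} and adding, we get
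\[
N(t)\le\left(e^{-\lambda t}+e^{-\nu t}+\int_0^te^{-\lambda(t-s)-\nu s}\,ds\right)N(0).
\]
The integral equals $(e^{-\lambda t}-e^{-\nu t})/(\nu-\lambda)$ if $\lambda\ne\nu$, and $te^{-\nu t}$ if $\lambda=\nu$. In both cases the bracket is at most a constant times $e^{-\mu t/2}$. Now \eqref{norms} gives \eqref{main}.

\emph{Existence.} Given $(X_0,u_0)$, define $\phi_0\in H^2$ by \eqref{phi} and set $w_0=(A+\lambda)\phi_0$. Define $w\in\mathcal S_0$ by \eqref{series} and $\phi\in C^1([0,\infty);L^2)$ by \eqref{duhamel}. Since $Aw=w_t$, we have, as distributions in $x$,
\[
(A+\lambda)\phi=e^{-\lambda t}w_0+\int_0^t\partial_s\big(e^{-\lambda(t-s)}w(\cdot,s)\big)\,ds=w=\phi_t+\lambda\phi.
\]
So $\phi_t=A\phi$, and the identity $D_0\phi_{xx}=w+(c-\lambda)\phi$ shows that $\phi\in\mathcal S_2$. At both ends $\phi_t+\lambda\phi=w=0$ for $t>0$. As $\phi_0(0)=0$, this gives $\phi(0,t)=0$. Thus $\phi$ solves \eqref{heat}, and \eqref{inverse} is the required solution.
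\end{proof}

Every solution is compatible at each time $t_0>0$, so \eqref{main} applies from $t_0$ onward. Hence, for every initial state in $\mathbb R\times L^2$, the discharge deviation $q$ tends to zero exponentially and uniformly in $x$. The level deviation $z(0,t)=X(t)/B_0$ at the weir also decays exponentially.

\section{Exact solutions}

We test the theorem against explicit solutions of \eqref{heat}. They are smooth, so they give compatible initial states through \eqref{inverse}.

Let $h$ solve $(A+\lambda)h=0$, $h(0)=0$, $h'(0)=1$. Then
\[
\phi=e^{-\lambda t}h(x)\qquad\text{and}\qquad\phi=e^{-\nu t}\sin\pi x
\]
solve \eqref{heat}. For these, $\Gamma(t)/\Gamma(0)$ equals $e^{-2\lambda t}$ and $e^{-2\nu t}$ respectively, so \eqref{main} fails for $\mu>2\min\{\lambda,\nu\}$. If $\lambda=\nu$, choose $f$ with $(A+\nu)f=\sin\pi x$ and $f(0)=0$. Then
\[
\phi=e^{-\nu t}\big(f(x)+t\sin\pi x\big)
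\]
solves \eqref{heat} and rules out $\mu=2\nu$. The theorem therefore lists every $\mu>0$ for which \eqref{main} is true.

The rate printed in \cite[(59)]{HM} is
\[
\min\big\{2c,\ 2[D_0+c_1(c-2D_0)],\ 2\lambda^2D_0c_1\big\},\qquad 0<c_1<\tfrac12.
\]
It is less than $2\nu$, so the theorem covers it whenever it is at most $2\lambda$. Otherwise the first solution above shows that it is not a valid rate. This can happen: for $C_0=20$, $D_0=1800$, $c_1=1/4$ and $\lambda=0.01$ it equals $0.09$, while $2\lambda=0.02$.

\section{Conclusions}

In the variable $\phi$, the channel and the weir together form one heat equation, and the corrected backstepping controller makes its boundary value decay at rate $\lambda$. The inverse transformation is a differential operator, so it needs no kernel. The weir state $X=\phi_x(0,t)$ is bounded by the norm of $\phi$, so the flux $w_x(0,t)$ never has to be estimated. As in \cite{HM}, the result concerns the linear model and the state $(X,u)$. It makes no claim about the water level away from the weir.

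\section{Appendix}

We show that the kernel equation as printed in \cite[(39)]{HM} can leave a nonzero steady state. Take $D_0=5/4$ and $C_0=\beta=5$, so that $a=10$ and $c=5$. The pair $X=1$, $u=5e^{2x}$ is a stationary solution of \eqref{plant}. The printed kernel problem is
\[
\gamma''+5\gamma'+4\gamma=0,\qquad\gamma(0)=5,\qquad\gamma'(0)=-10-\lambda,
\]
with solution $\gamma(x)=\frac13\big[(10-\lambda)e^{-x}+(5+\lambda)e^{-4x}\big]$. Inserting it in \eqref{control} gives
\[
9U=(10-\lambda)(4e^2-e^{-1})+(5+\lambda)(2e^2+e^{-4}).
\]
Therefore $U=5e^2=u(1)$ when
\[
\lambda=\frac{5(e^2-2e^{-1}+e^{-4})}{2e^2-e^{-1}-e^{-4}}>0.
\]
For this gain the stationary pair solves the closed loop, and $\Gamma$ does not decay.

\begin{thebibliography}{9}

\bibitem{Rabbani} T.~S. Rabbani, F.~Di Meglio, X.~Litrico, and A.~M. Bayen, ``Feed-forward control of open channel flow using differential flatness,'' \emph{IEEE Transactions on Control Systems Technology}, vol.~18, pp.~213--221, 2010.

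\bibitem{HM} M.~Huo and S.~Malek, ``Backstepping feedback control of open channel flow,'' arXiv:1410.8147, 2014.

\bibitem{SK} G.~A. Susto and M.~Krstic, ``Control of PDE-ODE cascades with Neumann interconnections,'' \emph{Journal of the Franklin Institute}, vol.~347, pp.~284--314, 2010.

\bibitem{TX} S.~Tang and C.~Xie, ``Stabilization for a coupled PDE-ODE control system,'' \emph{Journal of the Franklin Institute}, vol.~348, 2011.

\bibitem{FWG} H.~Feng, X.-H. Wu, and B.-Z. Guo, ``Actuator dynamics compensation in stabilization of abstract linear systems,'' arXiv:2008.11333, 2020.

\bibitem{Nat} V.~Natarajan, ``Compensating PDE actuator and sensor dynamics using Sylvester equation,'' arXiv:2010.00615, 2020.

\bibitem{BBW} P.~A. Binding, P.~J. Browne, and B.~A. Watson, ``Sturm--Liouville problems with boundary conditions rationally dependent on the eigenparameter, II,'' \emph{Journal of Computational and Applied Mathematics}, vol.~148, 2002.

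\bibitem{Gul} N.~J. Guliyev, ``Essentially isospectral transformations and their applications,'' arXiv:1708.07497, 2017.

\bibitem{Gehring} N.~Gehring, A.~Irscheid, J.~Deutscher, F.~Woittennek, and J.~Rudolph, ``Control of distributed-parameter systems using normal forms: an introduction,'' \emph{at -- Automatisierungstechnik}, vol.~71, 2023.

\end{thebibliography}

\end{document}
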